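# Lloyd's k-Means Algorithm Terminates in Polynomial Time on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for $k$-means can take exponentially many iterations in the plane. On the line it has been conjectured to take polynomially many, but the known general bounds either are exponential in $k$ or depend on the spread of the data. We prove the conjecture. On $n$ real points with arbitrary positive weights, and from any initial centers, the algorithm stops within $kn(n+1)+1$ iterations. The proof replaces the clustering cost by a family of integer-valued Lyapunov functions. It also covers asynchronous update orders, $k$-medians and Bregman clustering, and it gives a distribution-free bound for scalar quantizer design.

## I. Introduction

Lloyd's algorithm [1] is the standard method for $k$-means clustering. It assigns each point to its nearest center, moves each center to the mean of its points, and repeats. It was invented for one-dimensional data, and that case remains in use, for example to quantize the weights of neural networks [2], [3].

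Dasgupta [4] asked how many iterations the algorithm can take. Arthur and Vassilvitskii [5] proved a superpolynomial lower bound in high dimension. They conjectured that the worst case is superpolynomial exactly when the dimension exceeds one. Vattani [6] proved half of this conjecture with an exponential example in the plane. To our knowledge the other half, a polynomial bound on the line, has remained open. The main positive result, due to Har-Peled and Sadri [7], is a bound of $O(n\Delta^2)$ iterations. Here the *spread* $\Delta$ is the ratio of the largest to the smallest distance between data points, and it can be exponential in the input length.

The spread enters because the usual analysis tracks the clustering cost. An iteration that only rearranges a tightly packed group of points lowers the cost by a negligible amount. One cannot simply treat each scale separately, since a move at a large scale may restart all the work at smaller scales. Vattani's example works this way.

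We study Lloyd's algorithm for the problem

$$
\min_{c_1,\dots,c_k\in\mathbb R}\ \sum_{m=1}^n w_m\min_{1\le i\le k}(p_m-c_i)^2, \tag{1}
$$

with arbitrary real points $p_1<\dots<p_n$ and weights $w_m>0$. Our contributions are the following.

- **A polynomial bound.** The centers change value at most $kn(n+1)$ times in total. This holds for every initialization and tie-breaking rule, whether centers with empty clusters are kept or deleted. Since $\Delta\ge n-1$, the bound is never of larger order than $n\Delta^2$ when $k\le n$.

- **Lyapunov functions that ignore scale.** We construct reference quantizers, called *rulers*, for which the number of gaps between centers that contain no reference point never increases. This number is at most $k$. A family of $n(n+1)$ rulers suffices for every move of a center to lower one of these counts.

- **Extensions.** The same bound holds when centers and cluster boundaries are refreshed in any order, and for a broad class of losses. For any source distribution with a finite mean, centers are misplaced by more than $\varepsilon$ in probability mass only $O(k/\varepsilon^2)$ times.

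Section II reviews earlier work and Section III defines the algorithms. Section IV gives the analysis, Section V gives two applications, and Section VI concludes. The proofs are in the appendices.

## II. Related work

We first review iteration bounds, and then the techniques on which our proof draws.

**1) Lloyd's algorithm in general dimension:** Counting Voronoi partitions gives a bound of $n^{O(kd)}$ iterations in $\mathbb R^d$ [8]. The lower bound $2^{\Omega(\sqrt n)}$ of [5] was improved to $2^{\Omega(n)}$, already for $d=2$, in [6]. After a Gaussian perturbation of size $\sigma$, the expected number of iterations is polynomial in the problem size and $1/\sigma$ [9].

**2) Clustering on the line:** Dasgupta [4] gave an $O(n)$ bound for $k<5$. Linear lower bounds for $k=2$ appear in [4], [7]. Problem (1) can be solved exactly by dynamic programming (see [10]), but this does not make local search fast. The Hartigan–Wong method can take $2^{\Omega(n)}$ steps on the line [11]. More generally, local search on a chain of three-valued variables can have exponentially long improving sequences [12].

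**3) Scalar quantization:** For continuous sources, Kieffer [13] proved linear convergence under log-concavity, and Wu [14] proved convergence for continuous positive densities on an interval. Portales, Cazelles and Pauwels [15] treat subanalytic densities in any dimension. These results give no bound that is uniform over sources. Lloyd's second method [1] and Max's method [16] solve the stationarity equations one cell at a time, a procedure known as shooting. Our rulers are built by a discrete form of shooting, started from an arbitrary cell.

**4) Counting sign changes:** The number of sign changes between two solutions is a classical Lyapunov function for one-dimensional parabolic equations [17], [18]. Smillie [19] used a discrete version for cooperative tridiagonal systems. Comparison with a whole family of stationary solutions is also standard in that theory [20]. We borrow both ideas. What we add is a polynomial-size family of comparisons that registers every move of Lloyd's algorithm. The proof uses no theorem from these works.

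**Table I. Iteration bounds for Lloyd's algorithm.**

| Work | Dimension | Setting | Iterations |
|---|---|---|---|
| [8] | $d$ | all inputs | $n^{O(kd)}$ |
| [6] | $2$ | worst case | $2^{\Omega(n)}$ |
| [9] | $d$ | perturbed inputs | $\mathrm{poly}(n,k,d,1/\sigma)$ expected |
| [4] | $1$ | $k<5$ | $O(n)$ |
| [7] | $1$ | spread $\Delta$ | $O(n\Delta^2)$ |
| This paper | $1$ | all inputs, all weights | at most $kn(n+1)+1$ |

## III. Clustering model and the Lloyd algorithms

Repeated data points are merged into one weighted point. We set $p_0=-\infty$ and $p_{n+1}=+\infty$. For integers $0\le a<b\le n$, the *block* $(a,b]$ consists of $p_{a+1},\dots,p_b$. There are $n(n+1)/2$ blocks.

The algorithms use a center rule $M$ and a threshold rule $T$. For $k$-means these are

$$
M(a,b)=\frac{\sum_{a<m\le b}w_mp_m}{\sum_{a<m\le b}w_m},\qquad T(c,c')=\frac{c+c'}2. \tag{2}
$$

A *state* consists of centers $c_1<\dots<c_k$ and integer *cuts* $0=b_0\le b_1\le\dots\le b_k=n$. Cluster $i$ is the block $(b_{i-1},b_i]$, or is empty if $b_{i-1}=b_i$. For $1\le i<k$, the cut $b_i$ is *valid* if

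$$
p_{b_i}\le T(c_i,c_{i+1})\le p_{b_i+1}. \tag{3}
$$

Assigning every point to a nearest center, with any tie-breaking, produces valid cuts. There are two elementary operations:

- *Refreshing cut $i$*, for $1\le i<k$, replaces $b_i$ by any valid value.
- *Refreshing center $i$* replaces $c_i$ by $M(b_{i-1},b_i)$ if cluster $i$ is nonempty, and does nothing otherwise.

A center refresh that changes the value of the center is called a *move*.

---

**Algorithm 1: Lloyd's algorithm.** Start from any $c_1<\dots<c_k$ and repeat:

1. Set all cuts to valid values.
2. Refresh all centers. Any center with an empty cluster may then be deleted.
3. Stop if step 2 made no move.

---

**Algorithm 2: Asynchronous Lloyd's algorithm.** Start from any $c_1<\dots<c_k$ with valid cuts and repeat:

1. Choose any one cut or center.
2. Refresh it.

---

The choices in Algorithm 2 may be adversarial, and a cut or center may stay out of date for arbitrarily long. Without deletions, Algorithm 1 is one particular schedule for Algorithm 2.

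## IV. Convergence analysis

We bound the total number of moves. This also bounds the number of iterations of Algorithm 1, since every iteration but the last contains a move.

### A. Assumptions

We use only the following two properties, both of which hold for (2).

**Assumption 1 (Monotone centers).** Every block satisfies $p_{a+1}\le M(a,b)\le p_b$. If $(a,b]$ and $(a',b']$ are blocks with $a\le a'$ and $b\le b'$, then $M(a,b)\le M(a',b')$.

**Assumption 2 (Monotone thresholds).** On $\{(c,c'):c<c'\}$, the function $T$ is continuous and strictly increasing in each argument, and $c<T(c,c')<c'$. Moreover, $T(c,c')\to+\infty$ as $c'\to+\infty$, and $T(c,c')\to-\infty$ as $c\to-\infty$.

These assumptions ensure that the algorithms are well defined.

**Lemma 1.** *Under Assumptions 1 and 2, both algorithms keep the centers strictly increasing and the cuts nondecreasing.*

The proof is in Appendix A.

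### B. Termination of Lloyd's algorithm with unbounded spread

Let $\mathcal C$ be the finite set consisting of the initial centers and all the values $M(a,b)$. Every center that occurs in a run belongs to $\mathcal C$.

For integers $0\le j<j'\le n+1$ and a real $\gamma\notin\mathcal C$, call the triple $(j,\gamma,j')$ *balanced* if $p_j<\gamma<p_{j'}$ and every block $(a,b]$ satisfies

$$
\begin{aligned}
a\ge j,\ \ b\ge j'\ &\Longrightarrow\ M(a,b)>\gamma,\\
a<j,\ \ b<j'\ &\Longrightarrow\ M(a,b)<\gamma.
\end{aligned}\tag{4}
$$

Thus $\gamma$ behaves like the center of a cell whose boundaries pass through the points $p_j$ and $p_{j'}$.

A *ruler* consists of integers $0=j_0<j_1<\dots<j_R=n+1$ and real *marks* $\gamma_1<\dots<\gamma_R$, such that every triple $(j_{r-1},\gamma_r,j_r)$ is balanced and

$$
T(\gamma_r,\gamma_{r+1})=p_{j_r}\qquad(1\le r<R). \tag{5}
$$

A ruler plays the role of a stationary quantizer. Its size $R\ge1$ need not equal $k$.

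Given a ruler, define the ranks of a center and of a cut by

$$
\rho(c)=\#\{r:\gamma_r<c\}\in\{0,\dots,R\},\qquad
\kappa(b)=\max\{r:j_r\le b\}\in\{0,\dots,R-1\}.
$$

List a state in the order $b_0,c_1,b_1,\dots,c_k,b_k$, and give its entries the *heights*

$$
h_{2i}=\kappa(b_i)-i\quad(0\le i\le k),\qquad h_{2i-1}=\rho(c_i)-i\quad(1\le i\le k).
$$

Our Lyapunov function is the total descent of this sequence:

$$
\Phi=\sum_{\ell=0}^{2k-1}(h_\ell-h_{\ell+1})_+,\qquad x_+=\max(x,0). \tag{6}
$$

The next lemma shows that a ruler can be fitted to any block.

**Lemma 2.** *Under Assumptions 1 and 2, for every block $(a^*,b^*]$ there are a ruler and an index $r$ such that $j_{r-1}=a^*$, $j_r\le b^*$, and every $c\in\mathcal C$ with $c<M(a^*,b^*)$ satisfies $c<\gamma_r$.*

The proof is in Appendix B.

The centers divide the line into $k+1$ open gaps, two of them unbounded. Let $E$ be the number of these gaps that contain no mark. Since a ruler has at least one mark, $E\le k$.

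**Lemma 3.** *Under Assumptions 1 and 2, every ruler has the following properties.*

1. *Every state satisfies $\Phi\ge E$, with equality if all cuts are valid.*
2. *No refresh increases $\Phi$.*
3. *Suppose a center $c$ has the nonempty cluster $(a,b]$, and that $a\ge j_{r-1}$, $b\ge j_r$ and $c<\gamma_r$ for some $r$. Then refreshing it decreases $\Phi$ by at least $1$.*

The proof is in Appendix C. It shows that a refresh always places a height between its two neighbors. In case 3 the old height was strictly below both.

Consider a refresh of a center with old value $c$ and nonempty cluster $(a,b]$. Call it a *right pull* for the block $(a^*,b^*]$ if

$$
a\ge a^*,\qquad b\ge b^*,\qquad c<M(a^*,b^*).
$$

Call it a *left pull* for that block if $a\le a^*$, $b\le b^*$ and $c>M(a^*,b^*)$. Every move is a right or left pull for its own cluster. Lemmas 2 and 3 now give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, a run of Algorithm 1 that starts with $k$ centers contains at most $k$ right pulls and at most $k$ left pulls for each block. Consequently, it makes at most $kn(n+1)$ moves and stops within $kn(n+1)+1$ iterations.*

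The proof is in Appendix D. The bound improves when clusters are small.

**Proposition 2.** *In the setting of Theorem 1, at most $2kns$ moves are made by centers whose cluster has at most $s$ points. In particular, a run whose clusters always have $O(n/k)$ points takes $O(n^2)$ iterations.*

### C. Lloyd's algorithm with asynchronous updates

Lemma 3 concerns a single refresh, so the order of the refreshes plays no role.

**Theorem 3.** *Under Assumptions 1 and 2, every run of Algorithm 2 contains at most $k$ right pulls and at most $k$ left pulls for each block. It therefore makes at most $kn(n+1)$ moves.*

Appendix D also proves Proposition 2 and Theorem 3. The theorem covers left-to-right sweeps, as well as random and greedy orders. It also covers quantizers with prescribed levels, since a schedule may omit some centers. If every cut and center is refreshed infinitely often, the final centers are a fixed point of Lloyd's algorithm for a suitable tie-breaking.

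### D. Discussion

The two assumptions hold well beyond the squared loss. The following propositions are proved in Appendix E.

**Proposition 4 (Power losses).** *Consider the loss $|p-c|^q$ with $q\ge1$. Let $M(a,b)$ be the smallest minimizer of the weighted loss on $(a,b]$, and let $T$ be the midpoint. Then Assumptions 1 and 2 hold. The case $q=1$ is $k$-medians.*

**Proposition 5 (Bregman losses).** *Let $\varphi$ be $C^2$ with $\varphi''>0$ on a compact interval containing the data and the initial centers. Bregman clustering [21] uses weighted means as centers and assigns points by the loss*

$$
D(p,c)=\varphi(p)-\varphi(c)-\varphi'(c)(p-c).
$$

*It is an instance of Algorithm 1 for rules that satisfy Assumptions 1 and 2.*

Some implementations re-seed a center whose cluster is empty. Inserting a new, distinct center between iterations raises $E$ by at most one. After adding the inserted values to $\mathcal C$, the proof of Theorem 1 bounds the number of moves by $(k+s)n(n+1)$ for a run with $s$ re-seedings. We do not bound $s$, which depends on the re-seeding rule.

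## V. Application examples

### A. Weighted scalar quantization

Weight sharing in neural networks clusters scalar parameters by $k$-means [2]. Sensitivity-based methods attach an importance weight to each parameter [3]. Both lead to problem (1), where the distances and the weights may span many orders of magnitude.

Theorem 1 is unaffected by these magnitudes. After sorting the points and forming prefix sums of $w_m$ and $w_mp_m$, an iteration needs $k-1$ binary searches and $O(k)$ further operations. A complete run therefore takes $O(k^2n^2\log n)$ arithmetic operations and comparisons. Every computed center is a ratio of two differences of prefix sums, so its bit length is polynomial in the input length. Hence Lloyd's algorithm on the line is strongly polynomial.

### B. Quantizer design for an arbitrary source

Let $\mu$ be any probability distribution on $\mathbb R$ with a finite mean. Lloyd's iteration divides the line at the midpoints of consecutive centers, giving each midpoint to either side. It then moves each center to the conditional mean of its cell. A center whose cell has zero mass stays in place. This iteration need not terminate, so we count only the significant moves.

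Let $Q$ be the quantile function of $\mu$, and put

$$
\bar Q(u,v)=\frac1{v-u}\int_u^vQ(s)\,ds\qquad(0\le u<v\le1).
$$

A cell of positive mass occupies a quantile range $(u,v)$, and its conditional mean is $\bar Q(u,v)$. Call its center $c$ *$\varepsilon$-misplaced* if

$$
v>\varepsilon\quad\text{and}\quad c<\bar Q\big((u-\varepsilon)_+,\,v-\varepsilon\big), \tag{7}
$$

or if $u<1-\varepsilon$ and $c>\bar Q\big(u+\varepsilon,\min(v+\varepsilon,1)\big)$. In words, sliding the cell toward $c$ by probability mass $\varepsilon$ is not enough to bring its mean to $c$.

**Proposition 6.** *Let $0<\varepsilon<1$ and $N=\lceil1/\varepsilon\rceil$. For every $\mu$ with a finite mean and every initialization, there are at most $kN(N+1)$ pairs $(t,i)$ such that center $i$ is $\varepsilon$-misplaced at the start of iteration $t$.*

The proof is in Appendix F. The bound needs no density, bounded support or second moment. For an empirical distribution it is independent of the sample size.

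## VI. Conclusion

Lloyd's algorithm on the line takes $O(kn^2)$ iterations, whatever the coordinates, weights and initial centers. Together with Vattani's planar example, this proves the conjecture of Arthur and Vassilvitskii that the worst case is superpolynomial exactly in dimension two and above. The proof uses only the monotonicity of the two update rules, so it extends to other losses and to arbitrary update orders. We do not claim that the order $kn^2$ is optimal, and determining the exact worst case remains open.

## Appendix A. Proof of Lemma 1

Deleting a center preserves the order of the others, and all cuts are then recomputed. It therefore suffices to treat Algorithm 2. We use induction on the number of refreshes.

For $1\le i<k$, let $t_i$ be the value of $T(c_i,c_{i+1})$ when cut $i$ was last set. Then $p_{b_i}\le t_i\le p_{b_i+1}$, and at that moment $c_i<t_i<c_{i+1}$.

By Assumption 1, any later move of center $i$ lands at or below $p_{b_i}$. Any later move of center $i+1$ lands at or above $p_{b_i+1}$. Thus at all times

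$$
\big(c_i<t_i\ \text{ or }\ c_i\le p_{b_i}\big)\quad\text{and}\quad\big(c_{i+1}>t_i\ \text{ or }\ c_{i+1}\ge p_{b_i+1}\big).
$$

In each of the four cases, $c_i\le t_i\le c_{i+1}$ and $c_i<c_{i+1}$.

A newly set $t_i$ lies strictly between $c_i$ and $c_{i+1}$, so the $t_i$ remain strictly increasing in $i$. Hence $p_{b_i}\le t_i<t_{i+1}\le p_{b_{i+1}+1}$, which gives $b_i\le b_{i+1}$. ∎

## Appendix B. Proof of Lemma 2

**Step 1: completing a triple to the right.** Let $0\le j\le n$, and let $\gamma>p_j$ with $\gamma\notin\mathcal C$. Let $j'$ be the least $m\in\{j+1,\dots,n\}$ with $M(j,m)>\gamma$, or $j'=n+1$ if there is none. We show that $(j,\gamma,j')$ is balanced.

If $j'\le n$, then $\gamma<M(j,j')\le p_{j'}$, and monotonicity of $M$ gives the first line of (4). If $j'=n+1$, then $\gamma<p_{j'}$ and the first line is vacuous.

For the second line, take a block with $a<j$ and $b<j'$.

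- If $b\le j$, then $M(a,b)\le p_b\le p_j<\gamma$.
- If $b>j$, then $M(a,b)\le M(j,b)<\gamma$, by the minimality of $j'$ and because $\gamma\notin\mathcal C$.

**Step 2: completing a triple to the left.** Let $1\le j'\le n$, and let $\gamma<p_{j'}$ with $\gamma\notin\mathcal C$. Let $j$ be the greatest $m\in\{1,\dots,j'-1\}$ with $M(m-1,j'-1)<\gamma$, or $j=0$ if there is none. We show that $(j,\gamma,j')$ is balanced.

If $j\ge1$, then $p_j\le M(j-1,j'-1)<\gamma$, and monotonicity of $M$ gives the second line of (4). If $j=0$, then $p_j<\gamma$ and the second line is vacuous.

For the first line, take a block with $a\ge j$ and $b\ge j'$.

- If $a\ge j'-1$, then $M(a,b)\ge p_{a+1}\ge p_{j'}>\gamma$.
- If $a<j'-1$, then $M(a,b)\ge M(a,j'-1)>\gamma$, by the maximality of $j$ and because $\gamma\notin\mathcal C$.

**Step 3: reflections.** Fix $1\le m\le n$. By Assumption 2 and the intermediate value theorem, each $\gamma<p_m$ has a unique partner $\gamma'>p_m$ with $T(\gamma,\gamma')=p_m$. Likewise, each $\gamma'>p_m$ has a unique partner $\gamma<p_m$.

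Let $S_m$ exchange partners and fix $p_m$. It is a bijection of $\mathbb R$. For the midpoint rule, $S_m(\gamma)=2p_m-\gamma$.

**Step 4: the first mark.** We have $p_{a^*}<M(a^*,b^*)$, and $\mathcal C$ is finite. So there is a nonempty open interval of values $g$ with

$$
\max\Big(\{p_{a^*}\}\cup\{c\in\mathcal C:c<M(a^*,b^*)\}\Big)<g<M(a^*,b^*). \tag{8}
$$

There are finitely many compositions of at most $n$ reflections, counting the identity, and each is a bijection. We can therefore choose $g$ satisfying (8) so that no such composition sends $g$ into $\mathcal C$.

**Step 5: shooting.** Apply Step 1 with $j=a^*$ and $\gamma=g$. This gives a balanced triple $(a^*,g,j')$. Since $M(a^*,b^*)>g$, we have $j'\le b^*$. Now extend the list of triples in both directions.

- While the rightmost triple $(j,\gamma,j')$ has $j'\le n$, apply Step 1 to the left index $j'$ and the mark $S_{j'}(\gamma)>p_{j'}$. Append the resulting triple.
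- While the leftmost triple $(j,\gamma,j')$ has $j\ge1$, apply Step 2 to the right index $j$ and the mark $S_j(\gamma)<p_j$. Prepend the resulting triple.

The indices move strictly outward, so the process ends at $0$ and $n+1$ after at most $n$ reflections. By Step 4, no mark lies in $\mathcal C$, so Steps 1 and 2 always apply. The marks increase because $p_{j_{r-1}}<\gamma_r<p_{j_r}$, and (5) holds by the definition of the reflections.

We have built a ruler. Let $r$ be the index of the mark $g$. Then $j_{r-1}=a^*$ and $j_r\le b^*$, and (8) gives the last assertion of the lemma. ∎

## Appendix C. Proof of Lemma 3

Say that $y$ is *between* $x$ and $z$ if $\min(x,z)\le y\le\max(x,z)$.

**Claim 1.** *For every block $(a,b]$, the rank $\rho(M(a,b))$ is between $\kappa(a)+1$ and $\kappa(b)$.*

For the lower bound, let $r=\min(\kappa(a)+1,\kappa(b))$. If $r=0$ there is nothing to prove. Otherwise $a\ge j_{r-1}$ and $b\ge j_r$. By (4), $M(a,b)>\gamma_r$, so its rank is at least $r$.

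For the upper bound, let $r=1+\max(\kappa(a)+1,\kappa(b))$. If $r>R$, the rank is at most $R\le r-1$. Otherwise $a<j_{r-1}$ and $b<j_r$. By (4), $M(a,b)<\gamma_r$, so its rank is at most $r-1$.

**Claim 2.** *If $c<c'$ lie in $\mathcal C$ and $p_b\le T(c,c')\le p_{b+1}$, then $\kappa(b)$ is between $\rho(c)$ and $\rho(c')-1$.*

For the lower bound, let $r=\min(\rho(c),\rho(c')-1)$, so that $r\le R-1$. If $r\le0$ there is nothing to prove. Otherwise $c>\gamma_r$ and $c'>\gamma_{r+1}$. Assumption 2 and (5) give $p_{b+1}\ge T(c,c')>p_{j_r}$. Hence $b\ge j_r$ and $\kappa(b)\ge r$.

For the upper bound, let $r=1+\max(\rho(c),\rho(c')-1)$, so that $r\ge1$. If $r\ge R$, then $\kappa(b)\le R-1\le r-1$. Otherwise $c<\gamma_r$ and $c'<\gamma_{r+1}$, where the inequalities are strict because no mark lies in $\mathcal C$. Then $p_b\le T(c,c')<p_{j_r}$. Hence $b<j_r$ and $\kappa(b)\le r-1$.

**Consequence for heights.** The two neighbors of the height $\rho(c_i)-i$ are

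$$
\kappa(b_{i-1})+1-i\quad\text{and}\quad\kappa(b_i)-i.
$$

For $1\le i<k$, the two neighbors of the height $\kappa(b_i)-i$ are

$$
\rho(c_i)-i\quad\text{and}\quad\rho(c_{i+1})-1-i.
$$

By Claim 1, a freshly refreshed center with a nonempty cluster has its height between its neighbors. By Claim 2, so does a valid cut.

We combine this with the identity

$$
(x-y)_++(y-z)_+=(x-z)_++\operatorname{dist}\big(y,[\min(x,z),\max(x,z)]\big). \tag{9}
$$

It follows from $2u_+=u+|u|$, together with the fact that $|x-y|+|y-z|-|x-z|$ is twice the stated distance.

**Part 1.** Remove the heights of $b_1,\dots,b_{k-1}$ from the sequence. By (9), this cannot increase the total descent, and it leaves the total unchanged if all cuts are valid.

Put $c_0=-\infty$ and $c_{k+1}=+\infty$, with ranks $0$ and $R$. Since $\kappa(0)=0$ and $\kappa(n)=R-1$, the remaining sequence is $\rho(c_i)-i$ for $0\le i\le k+1$. Its total descent is

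$$
\sum_{i=0}^k\big(1-(\rho(c_{i+1})-\rho(c_i))\big)_+.
$$

The difference $\rho(c_{i+1})-\rho(c_i)$ is the number of marks in the gap $(c_i,c_{i+1})$. So this sum equals $E$.

**Part 2.** Refreshing a center with an empty cluster changes nothing. Any other refresh replaces one interior height by a value between its neighbors. By (9), $\Phi$ decreases by the distance from the old height to the interval spanned by those neighbors. This distance is nonnegative.

**Part 3.** Let $i$ be the index of the center. The hypotheses give $\rho(c)\le r-1$, $\kappa(a)+1\ge r$ and $\kappa(b)\ge r$. So the old height is at most $r-1-i$, while both neighbors are at least $r-i$. The distance in Part 2 is therefore at least $1$. ∎

## Appendix D. Proofs of Theorem 1, Proposition 2 and Theorem 3

Fix a block $(a^*,b^*]$ and take its ruler from Lemma 2. In both algorithms all cuts are valid before the first center refresh. At that moment $\Phi=E\le k$, by part 1 of Lemma 3.

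By part 2, no refresh increases $\Phi$. Deletions in Algorithm 1 do not increase it either:

1. Before the deletions, $\Phi\ge E$.
2. Deleting a center merges two gaps, which cannot increase $E$.
3. The next assignment step makes all cuts valid, so $\Phi$ then equals the new value of $E$.

Now consider a right pull for $(a^*,b^*]$, with old center $c$ and cluster $(a,b]$. Lemma 2 gives

$$
a\ge a^*=j_{r-1},\qquad b\ge b^*\ge j_r,\qquad c<\gamma_r.
$$

By part 3 of Lemma 3, this refresh decreases $\Phi$ by at least $1$. Since $\Phi\ge0$, there are at most $k$ right pulls for the block.

For left pulls, reflect the line. That is, use the points $-p_n<\dots<-p_1$ and the rules

$$
\widetilde M(a,b)=-M(n-b,n-a),\qquad \widetilde T(c,c')=-T(-c',-c).
$$

These satisfy Assumptions 1 and 2. Reflection maps runs to runs and turns left pulls into right pulls. So each block also has at most $k$ left pulls.

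Every move is a pull for its own cluster. There are $n(n+1)/2$ blocks, each with at most $2k$ pulls, so there are at most $kn(n+1)$ moves. This proves Theorem 3. Every iteration of Algorithm 1 except the last contains a move, which completes the proof of Theorem 1.

Finally, at most $ns$ blocks have $s$ or fewer points. Counting only these blocks proves Proposition 2. ∎

## Appendix E. Proofs of Propositions 4 and 5

**Proposition 4.** The weighted loss of a block is convex in $c$. Its smallest minimizer $M(a,b)$ is the least $c$ at which the right derivative is nonnegative, and it lies in $[p_{a+1},p_b]$.

Adding the point $p_{b+1}$ lowers the right derivative at every $c<M(a,b)$, so $M(a,b+1)\ge M(a,b)$. Adding the point $p_a$ raises the right derivative at $M(a,b)$, so $M(a-1,b)\le M(a,b)$. For blocks with $a\le a'$ and $b\le b'$, it follows that

$$
M(a,b)\le M(a,b')\le M(a',b').
$$

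This proves Assumption 1. The midpoint rule clearly satisfies Assumption 2. ∎

**Proposition 5.** Weighted means satisfy Assumption 1, by the case $q=2$ above. All centers remain in the given compact interval. We may therefore extend $\varphi$ to $\mathbb R$, with $\varphi''$ continuous and constant on each side of that interval, without affecting the run.

For $c<c'$, we have

$$
D(p,c)-D(p,c')=\int_c^{c'}(p-x)\,\varphi''(x)\,dx.
$$

So $p$ prefers $c$ when $p<T(c,c')$ and prefers $c'$ when $p>T(c,c')$, where

$$
T(c,c')=\frac{\int_c^{c'}x\,\varphi''(x)\,dx}{\int_c^{c'}\varphi''(x)\,dx}.
$$

Minimum-loss assignments therefore give valid cuts for this $T$.

The value $T(c,c')$ is the mean of a positive continuous density on $[c,c']$. Hence it is continuous, lies strictly between $c$ and $c'$, and is strictly increasing in both. The two limits in Assumption 2 hold because $\varphi''$ is a positive constant in each tail. ∎

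## Appendix F. Proof of Proposition 6

It suffices to prove the bound for any finite number of iterations. The cells used in those iterations have a common refinement into finitely many disjoint intervals. Replace each such interval of positive mass by one point, located at its conditional mean and weighted by its mass.

Each new point lies in its own interval, so the points are distinct. Every cell keeps its mass and its conditional mean. The given iterations are therefore also a run of Algorithm 2, with the rules (2), on this weighted data set.

Put $s_b=\sum_{m\le b}w_m$. A cluster $(a,b]$ has quantile range $(u,v)=(s_a,s_b)$, and $M(a,b)=\bar Q(s_a,s_b)$.

Divide $[0,1]$ into $N$ bins of length at most $\varepsilon$. Group the occurrences of (7) by the pair of bins that contain $u$ and $v$. Since $u<v$, there are at most $N(N+1)/2$ groups.

Fix a nonempty group. Let $a^*$ be the smallest left cut in it and $b^*$ the smallest right cut. Then $a^*<b^*$, because the cluster that attains $b^*$ is nonempty. Every occurrence in the group satisfies

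$$
a\ge a^*,\qquad b\ge b^*,\qquad s_{a^*}\ge(u-\varepsilon)_+,\qquad s_{b^*}\ge v-\varepsilon.
$$

The function $\bar Q$ is nondecreasing in both arguments, so (7) gives

$$
c<\bar Q(s_{a^*},s_{b^*})=M(a^*,b^*).
$$

The refresh of that center in that iteration is thus a right pull for $(a^*,b^*]$. By Theorem 3, the group has at most $k$ members.

Hence (7) occurs at most $kN(N+1)/2$ times. By reflection, the same bound holds for the other kind of misplacement. Adding the two bounds proves the proposition. ∎
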